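# ACCELERATION OF GRADIENT DESCENT BY AN ADAPTIVE VARIABLE METRIC WITH FORGETTING

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper concerns the worst-case speed of algorithms whose matrix step size is itself updated by a gradient step (hypergradient descent). The objective is convex, with an $L$-Lipschitz gradient and bounded level sets, and $L$ is known. With normalized gradients and a suitable forgetting factor, the error at iteration $s$ is shown to be $O(s^{-7/5})$, uniformly in the dimension. No momentum term, line search or restart is used. A friction term in the matrix update gives $O(s^{-3/2})$. Under quadratic growth with known condition number $\kappa$, the iteration counts are $O(\kappa^{5/7}\ln\varepsilon^{-1})$ and $O(\kappa^{2/3}\ln\varepsilon^{-1})$. These estimates persist when a nonsmooth convex term with a computable proximal map is added. Without forgetting and friction, the worst-case error is at least of order $1/s$.

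## 1. INTRODUCTION

In the adaptive algorithms of Uryas'ev [1], one gradient method moves the point and a second one corrects the matrix that multiplies the gradient. For smooth functions, Theorem 1 of [1] gives an error of order $s^{-1/2}$ with a constant depending on the dimension. It is remarked there that a negative term in the estimate should help on ill-conditioned problems. This suggests a question. Can the adaptation of the matrix alone improve the worst-case order $1/s$ of gradient descent, in all dimensions at once?

The same adaptation was later proposed in [2, 3] and is now called hypergradient descent. Its analysis by online learning [4, 5] shows that it competes with the best matrix for the given trajectory and converges superlinearly near a regular minimum. Over the whole class of smooth convex functions, however, those bounds give only the order $1/s$. The order $1/s^2$ is obtained in [5] by inserting the adaptation into Nesterov's method [6]. We know of no earlier dimension-free acceleration due to the matrix update itself.

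Acceleration without momentum has been studied for predetermined scalar steps. The silver schedule of Altschuler and Parrilo [7] gives the exponent $\log_2(1+\sqrt2)\approx1.272$ at selected iterations, and the factor $\kappa^{0.786\ldots}$ for strongly convex functions. If the bound must hold at every iteration, the exponent $1.119\ldots$ is attained [8]. These exponents are optimal for predetermined schedules [9, 10].

We answer the question affirmatively. The scheme of [1], with appropriate step sizes, has the exponent $7/5$ at every iteration and the factor $\kappa^{5/7}$. A modified update has $3/2$ and $\kappa^{2/3}$. As in [1, 5], our sublinear bounds involve the size of a set around the minimizers, whereas [7–10] use the initial distance. We do not claim that our exponents are sharp, and they remain below Nesterov's exponent 2. The absolute constants are large and have not been optimized.

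## 2. IDEA OF THE APPROACH

Consider the problem

$$f(x)\to\min_{x\in R^n}, \tag{1}$$

where $f$ is convex and $\nabla f$ is Lipschitz with constant $L$. The set $X^*$ of minimum points is assumed nonempty. We write $f^*$ for the minimum value and $d(x,X^*)$ for the distance to $X^*$. Matrices carry the Frobenius norm, $a_+=\max\{a,0\}$, and $h=1/(2L)$.

Let $\xi^s$ be a normalized gradient. The function $H\mapsto f(x^s-H\xi^s)$ has gradient $-\nabla f(x^s-H\xi^s)\xi^{sT}$. One gradient step in the matrix, followed by one step in the point, gives

$$\hat H^s=\hat H^{s-1}+\lambda_s\nabla f(x^s-\rho_s\hat H^{s-1}\xi^s)\,\xi^{sT},\qquad x^{s+1}=x^s-\rho_s\hat H^s\xi^s . \tag{2}$$

For $\xi^s=\nabla f(x^s)/\|\nabla f(x^s)\|$, these are formulas (2) and (4) of [1] with one inner iteration. We choose

$$\rho_s=\prod_{l=1}^s(1-\gamma_l),\qquad \lambda_s=h/\rho_s,\qquad \hat H^{-1}=0 .$$

In terms of $H^{s+1}=\rho_s\hat H^s$, the matrix then receives corrections with constant gain $h$ and forgets a fraction $\gamma_s$ of its past at each step.

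As suggested in [1], one can save a gradient evaluation by reusing the gradient at the last trial point. We do this below and return to the other choice of $\xi^s$ in Section 7. We also include an optional friction term. Let $\gamma_s,\nu_s\in[0,1]$ be given.

**ALGORITHM 1**

**STEP I** Choose $y^0$. Put $g^0=\nabla f(y^0)$, $x^0=y^0-hg^0$, $H^0=0$, $s=0$.

**STEP II**

1. If $g^s=0$, stop. Otherwise put $\xi^s=g^s/\|g^s\|$.
2. Let $p^s$ be the projection of $(1-\gamma_s)H^s\xi^s$ onto the ball of radius $\nu_s\|H^s\|$ centered at $0$. Put $\bar H^s=(1-\gamma_s)H^s-p^s\xi^{sT}$.
3. $y^{s+1}=x^s-\bar H^s\xi^s$, $\;g^{s+1}=\nabla f(y^{s+1})$.
4. $H^{s+1}=\bar H^s+hg^{s+1}\xi^{sT}$.
5. $x^{s+1}=y^{s+1}-hg^{s+1}$.

**STEP III** Increase $s$ by one and return to Step II.

Points 3–5 give $x^{s+1}=x^s-H^{s+1}\xi^s$, so each step is a matrix times a normalized gradient. If $\nu_s=0$, then $p^s=0$ and we recover (2). An iteration requires one gradient and $O(n^2)$ operations.

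If $\xi^s$ were a fixed unit vector and $\nu_s=0$, the algorithm would be Nesterov's scheme with momentum coefficient $1-\gamma_s$. In fact $\xi^s$ may turn sharply at any iteration, so the previous step need not be repeated. We use two other properties. First, $f+\|H\|^2/(2h)$ decreases; this idea comes from Lemma 1 of [1]. Second, all gradients far from the minimum correlate positively with the vector $z$ joining a lower level set to the current point. Hence the corrections increase $\langle z,Hz\rangle$. Since $\|H\|$ is bounded, this growth cannot last long unless $f$ decreases. The matrix $zz^T$ plays the role of the moving comparator in the dynamic regret bounds of [5].

## 3. RATE OF CONVERGENCE FOR SMOOTH FUNCTIONS

Put

$$D=\sup\{d(x,X^*): f(x)\le f(y^0)\}.$$

In statements on linear convergence we assume, instead of $D<\infty$, that

$$f(x)-f^*\ge\frac\sigma2\,d(x,X^*)^2\quad\text{for all }x,\qquad 0<\sigma\le L,\qquad \kappa=L/\sigma . \tag{3}$$

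This holds for strongly convex functions, but does not require a unique minimizer. If the algorithm stops, the last point is a minimizer, and we keep it as $x^s$ for all later $s$. The proofs need only treat iterations before a stop.

**THEOREM 1** *Let $f$ be convex with $L$-Lipschitz gradient, let $X^*\ne\emptyset$, and let $\nu_s=0$. There is an absolute constant $C$ such that, for all $s\ge0$:*

*1) if $D<\infty$ and $\gamma_s=(s+1)^{-4/5}$, then*

$$f(x^s)-f^*\le \frac{CLD^2}{(s+1)^{7/5}};$$

*2) if (3) holds and $\gamma_s=\kappa^{-4/7}$, then*

$$f(x^s)-f^*\le 2\,(f(y^0)-f^*)\exp\Big(-\frac{s}{C\kappa^{5/7}}\Big).$$

**PROOF** Replacing $f$ by $hf$ changes neither the points nor the matrices. We therefore assume $h=1$, $L=1/2$. The three lemmas below are proved for arbitrary $\gamma_s,\nu_s\in[0,1]$. Write

$$e_s=f(x^s)-f^*,\quad q_s=\|H^s\|,\quad r_s=\|g^s\|,\quad w_s=\|\bar H^s\xi^s\|,\quad E_s=e_s+\tfrac12q_s^2 .$$

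Smoothness gives $f(x^s)\le f(y^s)-\frac34r_s^2$. Convexity gives $f(y^s)\le f(u)+\langle g^s,x^s-u\rangle+r_s^2$. Hence

$$f(x^s)-f(u)\le\langle g^s,x^s-u\rangle+\tfrac14r_s^2\quad\text{for all }u . \tag{4}$$

Take $s=0$, first with $u=y^0$ and then with $u$ the minimizer nearest to $y^0$. This yields

$$E_0\le f(y^0)-f^*,\qquad E_0\le r_0D-\tfrac34r_0^2\le D^2/3 . \tag{5}$$

**LEMMA 1** *We have $w_s\le q_s$ and*

$$E_{s+1}\le E_s-\tfrac12\gamma_sq_s^2-\nu_sq_sw_s-\tfrac14r_{s+1}^2 .$$

**PROOF** Let $v=(1-\gamma_s)H^s\xi^s$, so that $\bar H^s\xi^s=v-p^s$. Since $p^s$ is the projection of $v$ onto a ball centered at $0$, we have $w_s\le\|v\|\le q_s$ and $\langle p^s,v-p^s\rangle=\nu_sq_sw_s$. Thus

$$\|\bar H^s\|^2=(1-\gamma_s)^2q_s^2-2\langle p^s,v-p^s\rangle-\|p^s\|^2\le(1-\gamma_s)q_s^2-2\nu_sq_sw_s .$$

Point 4 of the algorithm gives

$$\tfrac12q_{s+1}^2=\tfrac12\|\bar H^s\|^2+\langle g^{s+1},\bar H^s\xi^s\rangle+\tfrac12r_{s+1}^2 . \tag{6}$$

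Inequality (4) at iteration $s+1$, with $u=x^s$, gives

$$e_{s+1}-e_s\le-\langle g^{s+1},\bar H^s\xi^s\rangle-\tfrac34r_{s+1}^2 .$$

Adding these relations proves the lemma. □

In particular $e_s\le E_s\le E_0$, so $d(x^s,X^*)\le D$ for all $s$.

For $\ell>0$, let $\Pi$ be the projection onto the closed convex set $\{x:f(x)\le f^*+\ell\}$, and put

$$z^s=x^s-\Pi(x^s),\qquad \varepsilon_s=(e_s-\ell)_+,\qquad V_s=\langle z^s,H^sz^s\rangle .$$

**LEMMA 2** *Suppose that $x^s$ and $x^{s+1}$ lie within distance $R$ of $X^*$ and that $2\nu_sq_sR\le\ell$. Then*

$$\Big(\frac{\varepsilon_{s+1}}2-\frac{r_{s+1}^2}4\Big)_+\frac{\varepsilon_s}{r_s}\le V_{s+1}-V_s+\gamma_sq_sR^2+3Rq_sw_s+4R(q_s+r_{s+1})(r_s+r_{s+1}). \tag{7}$$

**PROOF** We omit the index $s$ and mark the index $s+1$ by a prime. Clearly $\|z\|,\|z'\|\le R$. The map $x\mapsto x-\Pi(x)$ is nonexpansive, so

$$\|z'-z\|\le\|x'-x\|\le w+r'=:\tau .$$

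If $e>\ell$, apply (4) with $u=\Pi(x)$. If $e\le\ell$, then $z=0$ and $\varepsilon=0$. In both cases, and likewise at the next iteration,

$$\langle g,z\rangle\ge\varepsilon-\tfrac14r^2,\qquad \langle g',z'\rangle\ge\varepsilon'-\tfrac14r'^2 .$$

Dividing the first inequality by $r$ gives

$$\langle\xi,z\rangle\ge\frac{\varepsilon}{r}-\frac r4 . \tag{8}$$

If $e'>\ell$, move from $x'$ a fraction $\varepsilon'/e'$ of the way to the nearest minimizer. By convexity this reaches the level set, so $\|z'\|\le R\varepsilon'/\ell$. The same bound is trivial if $e'\le\ell$. Consequently

$$|\langle p,z'\rangle|\le\nu qR\,\varepsilon'/\ell\le\varepsilon'/2 .$$

Since $H'=(1-\gamma)H+(g'-p)\xi^T$, we have

$$V'=(1-\gamma)\langle z',Hz'\rangle+ab,\qquad a=\langle g'-p,z'\rangle,\quad b=\langle\xi,z'\rangle . \tag{9}$$

The first term is at least $V-2Rq\tau-\gamma qR^2$. For the second term, the preceding estimates give

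$$\frac{\varepsilon'}2-\frac{r'^2}4\le a\le R(q+r'),\qquad \frac\varepsilon r-\frac r4-\tau\le b\le R .$$

In particular $(-a)_+\le r'^2/4$. Writing $ab=a_+b-(-a)_+b$, we obtain

$$ab\ge\Big(\frac{\varepsilon'}2-\frac{r'^2}4\Big)_+\frac\varepsilon r-R(q+r')\Big(\frac r4+\tau\Big)-\frac{Rr'^2}4 .$$

Finally, $w\le q$ implies

$$2q\tau+(q+r')\Big(\frac r4+\tau\Big)+\frac{r'^2}4\le 3qw+4qr'+\frac54r'^2+(q+r')\frac r4\le3qw+4(q+r')(r+r').$$

Substitution into (9) gives (7). □

The next lemma says that the energy is halved over a block of iterations unless it is already small.

**LEMMA 3** *Let $m\ge0$ and $N\ge1$ be integers, let $\gamma,\nu\in[0,1]$, and let $\gamma N\ge64$. Suppose that*

$$\gamma\le\gamma_s\le2\gamma,\qquad \nu\le\nu_s\le2\nu\qquad (m\le s<m+N),$$

*and that $d(x^s,X^*)\le R$ for $m\le s\le m+N$. Put $\mu=\max\{\gamma,\nu\}$. Then either $E_{m+N}\le E_m/2$, or*

$$E_m\le2^{25}R^2\Big(\frac{\sqrt\gamma}N+\nu^2+\frac1{\mu^2N^3}\Big). \tag{10}$$

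**PROOF** Write $E=E_m$. We may assume that $E_{m+N}>E/2$ and $E>2^{11}\nu^2R^2$. Summing Lemma 1 over $m\le s<m+N$, and using $w_s\le q_s$, gives

$$\sum q_s^2\le\frac E\gamma,\qquad \sum r_{s+1}^2\le2E,\qquad \sum q_sw_s\le\frac E\mu . \tag{11}$$

Take $\ell=E/8$. Since $q_s\le\sqrt{2E}$, we have $2\nu_sq_sR\le4\nu R\sqrt{2E}\le\ell$. Thus Lemma 2 applies, and we sum (7) over $J=\{m+1,\dots,m+N-1\}$.

Call $s\in J$ *regular* if $q_s^2\le E/4$ and $r_s^2\le16E/N$. By (11), at most $4/\gamma+N/8\le3N/16$ indices are not regular. Note that $N\ge64$. Hence at least $N-2-3N/8\ge N/2$ pairs $(s,s+1)$ in $J$ consist of two regular indices.

For a regular index,

$$e_s=E_s-\tfrac12q_s^2\ge\frac{3E}8,\qquad \varepsilon_s\ge\frac E4,\qquad \frac{r_s^2}4\le\frac E{16}.$$

For each such pair, the left side of (7) is therefore at least

$$\frac E{16}\cdot\frac{E/4}{4\sqrt{E/N}}=\frac{E^{3/2}N^{1/2}}{256}.$$

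For the other indices it is nonnegative.

On the right side, (11) and the Cauchy–Schwarz inequality give

$$V_{m+N}-V_{m+1}\le2R^2\sqrt{2E}\le R^2\sqrt{\gamma NE},\qquad \sum_J\gamma_sq_s\le2\sqrt{\gamma NE},$$

$$4\sum_J(q_s+r_{s+1})(r_s+r_{s+1})\le4\big(\sqrt{E/\gamma}+\sqrt{2E}\big)\,2\sqrt{2E}\le\frac{28E}{\sqrt\gamma}.$$

Altogether,

$$\frac{(EN)^{3/2}}{512}\le3R^2\sqrt{\gamma NE}+\frac{3RE}\mu+\frac{28RE}{\sqrt\gamma}.$$

One of the three terms is at least a third of the left side. So at least one of the following holds:

$$E\le4608\,\frac{R^2\sqrt\gamma}N,\qquad E\le4608^2\frac{R^2}{\mu^2N^3},\qquad E\le43008^2\frac{R^2}{\gamma N^3}.$$

Since $\gamma^{3/2}N^2=(\gamma N)^{3/2}N^{1/2}\ge2^{12}$, we have $1/(\gamma N^3)\le2^{-12}\sqrt\gamma/N$. Each of the three inequalities now implies (10). □

We turn to statement 1. Put

$$t=s+1,\qquad N=\lfloor s/3\rfloor,\qquad m=s-N,\qquad \gamma=t^{-4/5},\qquad \nu=0,\qquad R=D .$$

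Then $t/(m+1)\le3/2$. For all $s$ beyond an absolute constant $s_0$, we also have $N\ge t/4$ and $\gamma N\ge64$, so Lemma 3 applies. The bracket in (10) is at most $68\,t^{-7/5}$. Thus

$$E_s\le\max\{E_m/2,\;68\cdot2^{25}D^2t^{-7/5}\}.$$

Choose an absolute constant $A\ge68\cdot2^{25}$ such that $E_s\le AD^2(s+1)^{-7/5}$ for $s\le s_0$. This is possible by (5). Since $(3/2)^{7/5}<2$, induction extends the bound to all $s$. Division by $h$ gives statement 1 for the original function.

For statement 2, note that after normalization (3) reads $d(x^s,X^*)^2\le4\kappa e_s$. For any $m$ we may therefore take $R^2=4\kappa E_m$ in Lemma 3. With $\gamma=\kappa^{-4/7}$, $\nu=0$ and $N=\lceil2^{30}\kappa^{5/7}\rceil$, we have $\gamma N\ge64$. The right side of (10) is at most

$$2^{27}(2^{-30}+2^{-90})E_m\le E_m/2 .$$

So (10) can hold only if $E_m=0$. In either case $E_{m+N}\le E_m/2$. Hence $E_s\le2^{1-s/N}E_0$, and (5) completes the proof. □

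## 4. ALGORITHM WITH FRICTION

The exponent $7/5$ results from a compromise. Forgetting destroys what the matrix has learned, which produces the first term of (10). But forgetting is also the only control on the motion of $z^s$, which produces the last term.

Friction controls this motion separately. Subtracting $p^s\xi^{sT}$ in point 2 is a proximal step for the penalty $H\mapsto\nu_s\|H^s\|\,\|H\xi^s\|$ on the length of the step. For inertial methods such a penalty is known as dry friction [11]. Here its strength is proportional to the current matrix norm, so knowledge of $D$ is not needed.

**THEOREM 2** *Let $f$ be convex with $L$-Lipschitz gradient and let $X^*\ne\emptyset$. There is an absolute constant $C$ such that, for all $s\ge0$:*

*1) if $D<\infty$, $\gamma_s=256/(s+256)$ and $\nu_s=(s+1)^{-3/4}$, then*

$$f(x^s)-f^*\le\frac{CLD^2}{(s+1)^{3/2}};$$

*2) if (3) holds, $\gamma_s=\kappa^{-2/3}$ and $\nu_s=2^{-15}\kappa^{-1/2}$, then*

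$$f(x^s)-f^*\le2\,(f(y^0)-f^*)\exp\Big(-\frac s{C\kappa^{2/3}}\Big).$$

**PROOF** Normalize $f$ as before. For statement 1, keep $t,N,m,R$ from the proof of Theorem 1 and take $\gamma=256/(s+256)$, $\nu=t^{-3/4}$. On the block, the parameters exceed these values by a factor of at most $3/2$. Also $\gamma N\to256/3>64$. Hence Lemma 3 applies for all $s$ beyond an absolute constant.

Using $N\ge t/4$ and $\mu\ge\nu$, we bound the bracket in (10) by $(64+1+64)t^{-3/2}$. Since $(3/2)^{3/2}<2$, the same induction proves statement 1.

For statement 2, take $\gamma=\gamma_s$, $\nu=\nu_s$, $R^2=4\kappa E_m$ and $N=\lceil2^{30}\kappa^{2/3}\rceil$. Then $\gamma N\ge64$, and the right side of (10) is at most

$$2^{27}(2^{-30}+2^{-30}+2^{-60})E_m\le E_m/2 .$$

Again $E_{m+N}\le E_m/2$ for every $m$. □

## 5. RATE OF CONVERGENCE FOR NONSMOOTH FUNCTIONS

Now let $f=f_0+\psi$. Here $f_0$ is convex with $L$-Lipschitz gradient, and $\psi$ is proper, closed and convex. For example, $\psi$ may be a norm or the indicator of a closed convex set. In Algorithm 1, replace $\nabla f(y)$ by the gradient mapping

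$$G(y)=\frac1h\Big(y-\arg\min_x\Big\{\psi(x)+\frac1{2h}\|x-y+h\nabla f_0(y)\|^2\Big\}\Big).$$

A different adaptive method for such problems, based on envelope functions, is studied in [12].

**THEOREM 3** *Let $f=f_0+\psi$ be as above, with $X^*\neq\emptyset$ and $f(y^0)<\infty$. Then all statements of Theorems 1 and 2 hold for Algorithm 1 with $g^s=G(y^s)$.*

**PROOF** We use the standard argument of [13]. Since $x^s=y^s-hg^s$, the definition of $G$ gives $g^s-\nabla f_0(y^s)\in\partial\psi(x^s)$. Therefore, for all $u$,

$$\psi(x^s)-\psi(u)\le\langle g^s-\nabla f_0(y^s),x^s-u\rangle,$$

$$f_0(x^s)-f_0(u)\le\langle\nabla f_0(y^s),x^s-u\rangle+\frac L2h^2\|g^s\|^2 .$$

After normalization their sum is (4). The proofs of Theorems 1 and 2 use smoothness only through (4). Apart from it, they need only convexity of $f$ and closedness of its level sets. □

## 6. ALGORITHM WITHOUT FORGETTING

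With $\gamma_s=\nu_s=0$, scheme (2) has constant steps. The energy acquired during the first iterations then stays in the matrix for too long.

**THEOREM 4** *Let $\gamma_s=\nu_s=0$. For every integer $N\ge4$, there are a convex function on $R$ with $L$-Lipschitz derivative and a starting point with $0<D<\infty$ such that*

$$f(x^s)-f^*\ge\frac{LD^2}{162N}\qquad\text{for all }0\le s\le N .$$

**PROOF** Put $\delta=1/N$. Let $f$ be even, with $f(0)=0$ and

$$f'(x)=\begin{cases}x/2,&0\le x\le2\delta,\\ \max\{\delta,(x-1)/2\},&x\ge2\delta.\end{cases}$$

Then $L=1/2$, $h=1$, and $f'=\delta$ on $[2\delta,1+2\delta]$. Start at $y^0=9$, so that $D=9$. Direct calculation gives

$$x^0=y^1=5,\quad H^1=2,\quad x^1=3,\quad y^2=1,\quad H^2=2+\delta,\quad x^2=1-\delta .$$

By induction, for $2\le s\le N$ we have $g^s=(-1)^s\delta$ and $H^s=2-(s-3)\delta$. For $j\ge1$ and indices not exceeding $N$, the points are

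$$x^{2j}=1-j\delta,\qquad x^{2j+1}=-1+(j-2)\delta .$$

Indeed, these formulas give the trial points $y^{2j+1}=-1+(j-3)\delta$ and $y^{2j+2}=1-j\delta$. Their absolute values lie in $[1/2,1+2\delta]$, where $|f'|=\delta$. Points 4 and 5 then give the formulas for the next index.

Thus $|x^s|\ge1/2$ for all $s\le N$, and

$$f(x^s)\ge\delta(|x^s|-\delta)\ge\frac\delta4=\frac{LD^2}{162N}.\qquad\square$$

## 7. ALGORITHMS WITH TWO GRADIENTS AND WITH SYMMETRIC MATRICES

It remains to cover the original choice of $\xi^s$ in (2), and the symmetric update of [1, Section 5].

**THEOREM 5** *Theorem 1 remains true after either of the following changes in Algorithm 1:*

*1) in point 1, take $\xi^s=\nabla f(x^s)/\|\nabla f(x^s)\|$, stopping if $\nabla f(x^s)=0$;*

*2) in point 4, take $H^{s+1}=\bar H^s+\frac h2\,(g^{s+1}\xi^{sT}+\xi^sg^{s+1\,T})$.*

**PROOF** The only properties of $\xi^s$ that were used are $\|\xi^s\|=1$ and (8). Convexity gives $\langle\nabla f(x^s),z^s\rangle\ge\varepsilon_s$. Put $\Delta=g^s-\nabla f(x^s)$. Cocoercivity of the gradient, with $h=1$ and $L=1/2$, gives $\langle\Delta,g^s\rangle\ge2\|\Delta\|^2$. Hence

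$$\|\nabla f(x^s)\|^2=r_s^2-2\langle\Delta,g^s\rangle+\|\Delta\|^2\le r_s^2 .$$

Thus $\langle\xi^s,z^s\rangle\ge\varepsilon_s/r_s$, and (8) holds after the first change.

After the second change all matrices are symmetric, since $p^s=0$. The new $H^{s+1}$ is the symmetric part of $\bar H^s+hg^{s+1}\xi^{sT}$. Symmetrization does not increase the norm, so (6) holds with "$\le$". It preserves quadratic forms, so (9) is unchanged. Point 4 is used nowhere else in the proof. □
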